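# EXACT MINIMAX RISK AND OPTIMAL MODEL ORDER FOR NONNEGATIVE INTENSITY ESTIMATION IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately, and with how many parameters, a Poisson intensity can be learned when it is allowed to vanish. For every linear model of dimension $M$ and every number $n$ of realizations, we show that the minimax $\chi^2$ risk is exactly $M/n$. The same quantity bounds the excess negative log-likelihood under arbitrary misspecification. We then give a one-pass projected mirror method that attains the $\chi^2$ risk up to an absolute constant, carries $O(M)$ numbers, and never enforces a nonnegativity constraint. For any bounded kernel with eigenvalues $\lambda_j$, it learns all nonnegative functions of norm at most $B$ in the Reproducing Kernel Hilbert Space (RKHS) with risk $O(M/n+B\sqrt{\lambda_{M+1}})$. There is no logarithmic factor or condition number in this bound. Lower bounds show that it is optimal as a function of the spectrum, and determine the minimax rates for Matérn and Gaussian kernels.

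## 1. INTRODUCTION

An online estimator of a point process intensity should be positive, accurate in likelihood, and small. Chakraborty, Rajawat and Koppel [1, 2] pursue these goals by compressing the iterates of pseudo-mirror descent [3]. Under curvature and smoothness assumptions, they prove convergence to a neighborhood of the optimum, with model order $O(\epsilon^{-d})$ for compression budget $\epsilon$. This leaves open what the best tradeoff is for the Poisson likelihood itself, whose curvature is unbounded near zeros of the intensity.

The difficulty is already present for linear models. For histograms, Laplace's add-one rule has $\chi^2$ risk at most $(M-1)/(n+1)$ [4]. For mixtures of $M$ arbitrary densities, Cover's regret bound [5] yields Kullback–Leibler (KL) risk $O(M\log n/n)$, and stochastic dual averaging yields $\tilde O(\sqrt{M/n})$ [6]. The optimal order of the KL risk for mixtures was recently determined by covering arguments [7]. We know of no earlier exact result for general linear models.

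In infinite dimensions, squared links [8] and positive semidefinite (PSD) models [9] ensure positivity. The latter attain optimal $L^2$ rates when the target is a sum of squares of smooth functions [10]. Likelihood rates are usually proved for intensities bounded below [11], and zeros are known to slow the Hellinger rate on smoothness classes [12]. Memory-optimal one-pass estimation has been studied for squared loss [13].

We construct a batch estimator and a streaming one (Sec. 3). The first is exactly minimax in every linear model. The second loses only an absolute constant and applies to every bounded kernel (Sec. 4). We then prove matching lower bounds, and show that exponentiating an expansion over a fixed dictionary cannot attain them for the Gaussian kernel (Sec. 5). Proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Let $\mu$ be a known probability measure on $\mathcal X\subset\mathbb R^d$. In each of $n$ independent rounds we observe a Poisson process with unknown finite intensity measure $\nu$. The expected negative log-likelihood of $g\ge0$ is

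$$R(g)=\int g\,d\mu-\int\log g\,d\nu. \tag{1}$$

Unmarked integrals are against $\mu$. If $\nu=f\mu$, then $R(g)-R(f)$ is the divergence $\mathrm{KL}(f,g)$, and

$$h^2(f,g):=\int(\sqrt f-\sqrt g)^2\ \le\ \mathrm{KL}(f,g)\ \le\ \chi^2(f,g):=\int\frac{(f-g)^2}{g}. \tag{2}$$

Let $\mathcal H$ be the RKHS of a bounded measurable kernel $\kappa$, whose integral operator on $L^2(\mu)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Write $\mathcal H_+$ for its nonnegative elements, and $\mathcal H_+(B)$ for those of norm at most $B$.

**Example 1.** *Linear models:* A linear model is a closed convex cone $\mathcal C$ of nonnegative functions in an $M$-dimensional space $V$. Instances are kernel expansions with nonnegative weights, emission tomography models, PSD models, and the cone $V_+$ of all nonnegative elements of $V$.

**Remark 1.** (Model Order) To compare different parameterizations we use pseudo-dimension, as in [14]. For a class of functions $g$, this is the largest $m$ for which some pairs $(x_i,t_i)_{i\le m}$ realize all $2^m$ patterns $(\mathbf 1\{g(x_i)>t_i\})_i$. An estimator has *order* at most $M$ if its possible outputs form a class of pseudo-dimension at most $M$. This covers expansions in $M$ fixed features, their exponentials, and outputs encoded in $M$ bits.

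## 3. ALGORITHM FORMULATION

**Flat-Prior Estimator** For a finite multiset $\omega$ of points, define

$$Z(\omega)=\int_{\mathcal C}e^{-\int v}\prod_{x\in\omega}v(x)\,dv,$$

where $dv$ is Lebesgue measure on $V$. If $\omega$ collects the events of all $n$ rounds, set

$$\bar f_n(x)=\frac{Z(\omega+x)}{n\,Z(\omega)}. \tag{3}$$

This is the posterior mean under a flat prior, so it lies in $\mathcal C$. It is the Poisson form of the rules of Laplace and Cover. Computing it requires the whole sample and integration over $\mathcal C$. The following method needs neither.

**Projected Mirror Step** Let $\phi=(\phi_1,\dots,\phi_M)^\top$ be a basis of $V$. For a positive function $q$, put

$$G_q=\int\frac{\phi\phi^\top}{q},\qquad S_q(x)=\phi(x)^\top G_q^{-1}\phi(x)=\sup_{v\in V\setminus\{0\}}\frac{v(x)^2}{\int v^2/q}.$$

Then $\int S_q/q=M$. Given the events $x_i$ of $r$ rounds, we take a unit step from $q$ along the stochastic gradient of (1). Distance is measured by the quadratic approximation of KL at $q$:

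$$\arg\min_{v\in V}\Big\{\int v-\frac1r\sum_i\frac{v(x_i)}{q(x_i)}+\int\frac{(v-q)^2}{2q}\Big\}=\phi^\top G_q^{-1}\,\frac1r\sum_i\frac{\phi(x_i)}{q(x_i)}. \tag{4}$$

This is a Fisher scoring step, and it sees the data only through one running sum.

**Leverage Inflation** The influence of an event at $x$ on (4) is governed by the leverage $S_q(x)/q(x)^2$, which can be huge where $q$ is small. We cap it by raising $q$ slightly. Given $N>0$ and a bounded function $p\ge\underline p>0$, start from $q^{(0)}=p$. For $j=1,\dots,J$, draw independent $w_1,\dots,w_4\sim\mathcal N\big(0,(4NG_{q^{(j-1)}})^{-1}\big)$ and set

$$q^{(j)}=p+\Big(\sum_{i=1}^4(w_i^\top\phi)^2\Big)^{1/2}. \tag{5}$$

The output is $\mathrm{Inflate}(p,N)=q^{(J)}$. With $\Lambda$ as in **A3** below, we take

$$J=1+\lceil\log_2\log_2A\rceil,\qquad A=2+\Big(\Lambda^2/N+\int p\Big)\Big/\underline p.$$

Recursion (5) is a shifted, randomized version of the Cohen–Peng iteration for Lewis weights [15]. Random probes for leverage come from [16], and weights with an uncertainty floor appear in [17]. What we need beyond these ideas is that four probes suffice for every $M$ and $\mathcal X$.

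**Streaming Method** Fix $\delta\ge0$ and let $v_{-1}=0$. Stage $k=0,1,\dots$ proceeds as follows.

1. Set $\delta_k=\delta+M2^{-k}$, $p_k=\max(v_{k-1},\delta_k)$, and $q_k=\mathrm{Inflate}(p_k,2^{k-16})$.
2. Read the next $2^k$ rounds, and let $v_k$ be (4) with $q=q_k$.
3. Publish $\max(v_k,q_k/4)$.

Let $\hat f_n$ be the last function published within $n$ rounds.

## 4. CONVERGENCE AND COMPLEXITY ANALYSIS

Our conditions concern only the chosen model.

**A1.** $V$ is an $M$-dimensional space of integrable functions on which $\int|v|$ is a norm.

**A2.** $\mathcal C$ has nonempty interior in $V$, and its elements have no common zero.

**A3.** For some known $\Lambda<\infty$, $\sup|v|\le\Lambda\int|v|$ for all $v\in V$.

**A1** and **A2** exclude degenerate parameterizations. Given **A1**, **A3** holds for any bounded features, and $\Lambda$ affects only $J$.

**Theorem 1.** *Under **A1–A2**, for every $n\ge1$,*

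$$\inf_{\hat f}\ \sup_{f\in\mathcal C}\ \mathbb E\,\chi^2(f,\hat f)=\frac Mn, \tag{6}$$

*where the infimum is over all nonnegative estimators and is attained by $\bar f_n$. Moreover, for every finite measure $\nu$ and every $g\in\mathcal C$,*

$$\mathbb E\Big[\int(\bar f_n-g)\,d\mu+\int\Big(\frac g{\bar f_n}-1\Big)d\nu\Big]\le\frac Mn. \tag{7}$$

*In particular, $\mathbb E R(\bar f_n)\le R(g)+M/n$ whenever $R(g)$ is finite.*

Thus neither the features nor the shape of the cone affects the minimax risk. The proof also covers $n$ i.i.d. samples from a density in $\mathcal C$: the normalized rule (3) then has $\chi^2$ risk at most $(M-1)/(n+1)$. Laplace's histogram bound therefore holds unchanged for every linear family.

Theorem 1 applies to the problem posed in [1], namely minimizing $R$ over $\mathcal H_+$, with no assumption on $\nu$. For a dictionary $\mathcal D$, let $\pi_{\mathcal D}(x)$ be the distance in $\mathcal H$ from $\kappa(x,\cdot)$ to the span of $\{\kappa(u,\cdot):u\in\mathcal D\}$.

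**Corollary 2.** *Let $\mathcal X$ be compact, $\kappa$ continuous, and $\mu$ of full support. Fix a dictionary $\mathcal D$ of $M$ points, and let $V$ be spanned by its kernel functions, $\pi_{\mathcal D}$, and $1$. With $\mathcal C=V_+$, every $\nu$ satisfies*

$$\mathbb ER(\bar f_n)\le\inf_{f\in\mathcal H_+}\Big\{R(f)+2\|f\|_{\mathcal H}\int\pi_{\mathcal D}\Big\}+\frac{M+2}{n}.$$

We turn to the streaming method.

**Theorem 3.** *Assume **A1** and **A3**. Let $\nu=f\mu$ with $f\in L^2(\mu)$, and let $\varepsilon$ be the $L^2(\mu)$ distance from $f$ to $V$. There is an absolute constant $C$ such that for all $n\ge1$,*

$$\mathbb E\,\chi^2(f,\hat f_n)\le C\Big(\frac Mn+\delta+\frac{\varepsilon^2}{\delta+M/n}+\frac{\int f}{n^2}\Big). \tag{8}$$

*If $V$ is spanned by the top $M$ eigenfunctions of $\kappa$ and $\delta=B\sqrt{\lambda_{M+1}}$, then for $n\ge B\sqrt{\lambda_1}$,*

$$\sup_{f\in\mathcal H_+(B)}\mathbb E\,\chi^2(f,\hat f_n)\le C\Big(\frac Mn+B\sqrt{\lambda_{M+1}}\Big). \tag{9}$$

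The approximation error $\varepsilon$ is measured against the whole space $V$, which need not contain any good nonnegative approximation of $f$. Unlike [1, Theorem 1], the bound needs no strong convexity, smoothness, or gradient variance condition.

**Parameterization Complexity** While reading the stream, the method holds $v_{k-2}$, $v_{k-1}$, two sets of four probes, and the running sum. This is $11M+O(1)$ real numbers. Each event costs one evaluation of $\phi$ and $O(M)$ operations. The estimator also has order $O(M)$ in the sense of Remark 1 (Appendix C).

Gram matrices are used only at the $O(\log n)$ stage boundaries. We assume exact arithmetic and exact integration against $\mu$. Forming these matrices takes $O(M^2)$ temporary space. If $\mu$ is a finite grid, $O(M)$ suffices: draw $\xi\sim\mathcal N(0,G_q)$ in one sweep of the grid, and apply $G_q^{-1}$ by conjugate gradients.

## 5. OPTIMAL TRADEOFFS

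Fix any of the three losses in (2). Let $\mathcal R(n,M)$ be the minimax risk over $\mathcal H_+(B)$ among estimators of order at most $M$, batch or streaming. In this section $\mu$ is Lebesgue measure on $[0,1]^d$.

**Theorem 4.** *Statements (a) and (b) hold for large $n$ and $M$, with constants depending on $B$ and the kernel.*

*(a) If $\mathcal H$ is the Sobolev space of order $s>d/2$, as for Matérn kernels, then*

$$\mathcal R(n,M)\asymp n^{-s/(s+d)}+M^{-s/d}.$$

*The streaming method attains this rate.*

*(b) For a Gaussian kernel,*

$$\mathcal R(n,\infty)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^d.$$

*The streaming method attains this rate with $O((\log n/\log\log n)^d)$ features.*

*(c) Every positive, nonincreasing, summable sequence $(\lambda_j)$ is the spectrum of a bounded kernel on $[0,1]$ such that, for an absolute $c>0$ and all $n\ge1/(B\sqrt{\lambda_1})$,*

$$\mathcal R(n,M)\ge c\min_{m\ge1}\Big(\frac mn+B\sqrt{\lambda_{m+1}}\Big)+cB\sqrt{\lambda_{128M}}.$$

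The KL mirror map of [1–3] produces exponentials of kernel expansions. With a fixed dictionary, this representation is far from optimal.

**Proposition 5.** *For a Gaussian kernel there is $c>0$, depending on $B$ and the kernel, such that every $M$-dimensional space $W$ of measurable functions satisfies*

$$\sup_{f\in\mathcal H_+(B)}\ \inf_{z\in W}h^2(f,e^z)\ge cM^{-3}.$$

To reach the rate in (b), such a model needs at least $n^{1/3-o(1)}$ features, while ours needs polylogarithmically many. The proposition does not address dictionaries selected from the data.

## 6. CONCLUSION

The minimax $\chi^2$ risk of a linear Poisson model is exactly its dimension divided by the sample size. One pass with linear memory attains it up to a constant, and gives the optimal spectral tradeoff for nonnegative functions in an RKHS. We did not optimize that constant or run experiments. It remains open whether linear memory can achieve the constant one, or the misspecified guarantee (7) without logarithmic factors.

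## APPENDIX

### A. Proofs of Theorem 1 and Corollary 2

We combine an infinitesimal version of the volume argument of [18] with leave-one-out analysis, as used in [19].

**Lemma 6.** *For every $\omega$ and $g\in\mathcal C$,*

$$\int Z(\omega+x)\,\mu(dx)=(|\omega|+M)Z(\omega),\qquad \sum_{x\in\omega}g(x)\frac{Z(\omega-x)}{Z(\omega)}\le\int g.$$

*Proof.* We have $Z<\infty$ by **A1**. We have $Z>0$ because interior elements of $\mathcal C$ are strictly positive, by **A2**. Rescaling $v$ gives

$$\int_{\mathcal C}e^{-t\int v}\prod_{x\in\omega}v(x)\,dv=t^{-|\omega|-M}Z(\omega).$$

Differentiating at $t=1$ proves the identity.

For $t>0$ we have $\mathcal C+tg\subset\mathcal C$. Hence

$$e^{t\int g}Z(\omega)\ge\int_{\mathcal C}e^{-\int v}\prod_{x\in\omega}\big(v(x)+tg(x)\big)\,dv\ge Z(\omega)+t\sum_{x\in\omega}g(x)Z(\omega-x).$$

Subtract $Z(\omega)$, divide by $t$, and let $t\downarrow0$. ∎

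**Upper bound.** The identity gives $\mathbb E\int\bar f_n=\nu(\mathcal X)+M/n$. The Mecke equation [20, Theorem 4.1] states that, for $F\ge0$,

$$n\,\mathbb E\int F(x,\omega)\,\nu(dx)=\mathbb E\sum_{x\in\omega}F(x,\omega-x).$$

Taking $F(x,\omega)=g(x)Z(\omega)/Z(\omega+x)$ and using Lemma 6 gives $\mathbb E\int(g/\bar f_n)\,d\nu\le\int g$. These two facts prove (7).

Since $\log t\le t-1$, the bracket in (7) dominates $R(\bar f_n)-R(g)$. For $\nu=f\mu$ and $g=f$, it equals $\chi^2(f,\bar f_n)$.

For $n$ i.i.d. samples from a density $f\in\mathcal C$, the normalized rule is $\tilde f(x)=Z(\omega+x)/((n+M)Z(\omega))$. Exchangeability of $n+1$ samples and Lemma 6 give

$$1+\mathbb E\chi^2(f,\tilde f)=\mathbb E\frac{f(x_{n+1})}{\tilde f(x_{n+1})}\le\frac{n+M}{n+1}.$$

**Lemma 7.** *Let $f_0>0$ be integrable, and let $\psi_1,\dots,\psi_M$ be orthonormal in $L^2(\mu/f_0)$. Suppose $f_\theta=f_0+\sum_j\theta_j\psi_j$ satisfies $|f_\theta-f_0|\le\eta f_0$ for all $\theta\in[-\rho,\rho]^M$, where $\eta<1$. For every estimator, both $\sup_\theta\mathbb E\chi^2(f_\theta,\hat f)$ and $4\sup_\theta\mathbb Eh^2(f_\theta,\hat f)$ are at least*

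$$\frac1{1+\eta}\cdot\frac{M}{n/(1-\eta)+\pi^2/\rho^2}.$$

*Proof.* Clipping $\hat f$ to $[(1-\eta)f_0,(1+\eta)f_0]$ increases neither loss. After clipping, $\chi^2$ and $4h^2$ both dominate $(1+\eta)^{-1}\int(\hat f-f_\theta)^2/f_0$. By Bessel's inequality, this integral is at least $\sum_j(\hat\theta_j-\theta_j)^2$, where $\hat\theta_j=\int(\hat f-f_0)\psi_j/f_0$.

Give the $\theta_j$ independent priors with density $\rho^{-1}\cos^2(\pi\theta_j/2\rho)$, whose Fisher information is $\pi^2/\rho^2$. The information in the data about $\theta_j$ is $n\int\psi_j^2/f_\theta\le n/(1-\eta)$. The van Trees inequality [21] says that the Bayes squared error is at least the reciprocal of the prior information plus the mean data information. Apply it to each coordinate, conditionally on the others, and sum. ∎

**Lower bound.** Take $f_0$ in the interior of $\mathcal C$, and let $\psi_j$ be an orthonormal basis of $V$ in $L^2(\mu/f_0)$. This is possible because each $|v|$, $v\in V$, is bounded by a multiple of $f_0$. For any $\eta\in(0,1)$, Lemma 7 applies with some $\rho>0$ and all $f_\theta\in\mathcal C$. It then also applies to $(tf_0,\sqrt t\,\psi_j,\sqrt t\,\rho)$ for every $t>0$. Letting $t\to\infty$ and then $\eta\to0$ proves (6). ∎

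**Proof of Corollary 2.** The elements of $V$ are continuous and $1\in V$, so **A1–A2** hold. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the dictionary span. The reproducing property gives $|f-\Pi f|\le\|f\|_{\mathcal H}\pi_{\mathcal D}$. Thus $g=\Pi f+\|f\|_{\mathcal H}\pi_{\mathcal D}$ satisfies

$$f\le g\le f+2\|f\|_{\mathcal H}\pi_{\mathcal D}.$$

So $g\in V_+$ and $R(g)\le R(f)+2\|f\|_{\mathcal H}\int\pi_{\mathcal D}$. Apply Theorem 1. ∎

### B. Proof of Theorem 3

**Lemma 8.** *The function $q=\mathrm{Inflate}(p,N)$ satisfies $q\ge p$,*

$$\mathbb E\,h^2(p,q)\le\frac{42M}{N},\qquad\text{and}\qquad\mathbb E\,\frac{S_q(x)}{q(x)^2}\le216N\quad\text{for every }x.$$

*Proof.* **Step 1: a deterministic reference.** Consider $T(q)=p+\sqrt{S_q/N}$ on measurable functions bounded above and away from zero. The variational formula for $S_q$ shows that $T$ is monotone and that $T(tq)\le\sqrt t\,T(q)$ for $t\ge1$. Hence $T$ is a contraction for the complete metric $\sup|\log(q/q')|$.

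Write its fixed point as $q_*=p+s$, where $s=\sqrt{S_*/N}$ and $S_*=S_{q_*}$. Then

$$S_*/q_*^2\le N,\qquad\int s^2/q_*=M/N. \tag{10}$$

By **A3** and Cauchy–Schwarz, $S_*\le\Lambda^2\int q_*$. So $\bar s=\sup s$ satisfies $\bar s^2\le(\Lambda^2/N)(\int p+\bar s)$, which forces $\bar s\le\Lambda^2/N+\int p$. Therefore $1\le q_*/p\le A$. At points with $S_*(x)=0$, all iterates equal $p(x)$ and have zero leverage, so we may ignore them.

**Step 2: a comparison.** Let $K(x,y)=\phi(x)^\top G_{q_*}^{-1}\phi(y)$, and define the probability measure

$$P_x(dy)=\frac{K(x,y)^2}{S_*(x)\,q_*(y)}\,\mu(dy).$$

For every weight $q$,

$$\frac{S_q(x)}{S_*(x)}\le\int\frac q{q_*}\,dP_x,\qquad\frac{S_*(x)}{S_q(x)}\le\int\frac{q_*}q\,dP_x. \tag{11}$$

The first inequality is Cauchy–Schwarz applied to $v(x)=\int K(x,\cdot)v/q_*$. The second follows by taking $v=K(x,\cdot)$ in the variational formula.

**Step 3: moments contract.** Let $\|\cdot\|_3$ be the $L^3$ norm over the probes, and put

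$$a_j=\sup_x\max\Big\{1,\ \Big\|\frac{q^{(j)}(x)}{q_*(x)}\Big\|_3,\ \Big\|\frac{q_*(x)}{q^{(j)}(x)}\Big\|_3\Big\}.$$

Since $P_x$ is deterministic, (11) and Minkowski's inequality give

$$\big\|\big(S_{q^{(j)}}(x)/S_*(x)\big)^{\pm1}\big\|_3\le a_j. \tag{12}$$

At a fixed $x$, (5) reads $q^{(j)}=p+sW_j$, with $W_j=Y\sqrt{S_{q^{(j-1)}}/S_*}$. Here $4Y^2$ is chi-square with four degrees of freedom and is independent of $q^{(j-1)}$. From $\mathbb EY^r=2^{-r/2}\Gamma(2+r/2)$ we get $\|Y^{\pm1}\|_3\le2$. Thus $\|W_j^{\pm1}\|_3\le2\sqrt{a_{j-1}}$.

The ratio $q^{(j)}/q_*$ is a deterministic convex combination of $1$ and $W_j$. Its reciprocal is at most the same combination of $1$ and $1/W_j$. Hence $a_j\le2\sqrt{a_{j-1}}$, and so $a_j\le4A^{2^{-j}}$. The choice of $J$ gives $a_{J-1}\le8$, and therefore $a_J\le6$ and $\|W_J\|_3\le6$.

**Step 4: conclusion.** By (10), (12) and Hölder's inequality,

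$$\mathbb E\frac{S_q}{q^2}\le N\,\mathbb E\Big[\frac{S_q}{S_*}\Big(\frac{q_*}q\Big)^2\Big]\le Na_J^3\le216N.$$

Also $q\ge q_*\min(1,W_J)$, so

$$(\sqrt q-\sqrt p)^2\le\frac{(q-p)^2}q\le(W_J+W_J^2)\frac{s^2}{q_*}.$$

Take expectations and integrate using (10). ∎

We now track three errors:

$$H_k=\mathbb Eh^2(f,p_k),\qquad Q_k=\mathbb Eh^2(f,q_k),\qquad E_k=\mathbb E\int\frac{(v_k-f)^2}{q_k}.$$

Lemma 8, applied conditionally on $p_k$, and the triangle inequality give

$$Q_k\le2H_k+CM2^{-k}. \tag{13}$$

**Error of one step.** Condition on $p_k$ and $q_k$, and expand (4) in an orthonormal basis of $V\subset L^2(\mu/q_k)$. The mean of $v_k$ is the orthogonal projection of $f$ onto $V$. Since $q_k\ge\delta_k$, its squared bias is at most $\varepsilon^2/\delta_k$. Its total variance is $2^{-k}\int fS_{q_k}/q_k^2$.

Using $f\le2p_k+2(\sqrt f-\sqrt{p_k})^2$ and $p_k\le q_k$, this variance is at most

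$$2^{1-k}M+2^{1-k}\int(\sqrt f-\sqrt{p_k})^2\,\frac{S_{q_k}}{q_k^2}.$$

Average over the probes with $p_k$ fixed, using Lemma 8 with $N=2^{k-16}$. Since $432\cdot2^{-16}\le2^{-7}$,

$$E_k\le\varepsilon^2/\delta_k+2^{1-k}M+2^{-7}H_k. \tag{14}$$

**Contraction.** For numbers $f\ge0$, $q>0$ and $v\in\mathbb R$, we claim that

$$(\sqrt f-\sqrt{v_+})^2\le16\frac{(v-f)^2}q+\frac1{16}(\sqrt f-\sqrt q)^2.$$

If $q\le4f$, the left side is at most $(v-f)^2/f\le4(v-f)^2/q$. Otherwise it is at most $|v-f|\le16(v-f)^2/q+q/64$, and $q/4\le(\sqrt q-\sqrt f)^2$.

Replacing $v_+$ by $\max(v,\delta_{k+1})$ raises the left side by at most $\delta_{k+1}$. Let $u_k=\delta_k+\varepsilon^2/\delta_k$. By (13) and (14),

$$H_{k+1}\le16E_k+Q_k/16+\delta_{k+1}\le H_k/4+Cu_k.$$

Since $u_k\le2u_{k+1}$ and $H_0\le\int f+\delta_0$, we obtain $H_k\le C(u_k+4^{-k}\int f)$. By (13) and (14), the same bound holds for $Q_k$ and $E_k$.

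**From Hellinger to $\chi^2$.** Let $g=\max(v,q/4)$. If $v\ge q/4$ or $f\ge q/4$, then $|g-f|\le|v-f|$, so $(g-f)^2/g\le4(v-f)^2/q$. Otherwise $(g-f)^2/g\le q/4\le(\sqrt q-\sqrt f)^2$.

The function published at stage $k$ thus has $\chi^2$ risk at most $4E_k+Q_k$. The last completed stage has $n/4<2^k\le n$, which proves (8). For (9), the eigenfunction expansion gives $\varepsilon\le B\sqrt{\lambda_{M+1}}$ and $\int f\le B\sqrt{\lambda_1}$. ∎

### C. Proof of Theorem 4

**Order of the streaming method.** For fixed $n$, $x$ and $t$, the event $\hat f_n(x)>t$ is determined by the signs of at most five polynomials of degree at most two in $6M$ coefficients. By Warren's bound [22], $m\ge l$ such polynomials in $l$ variables have at most $(Cm/l)^l$ sign patterns. Shattering $m\ge2M$ pairs therefore requires $2^m\le(Cm/M)^{6M}$, which forces $m=O(M)$.

The next lemma uses the standard hypercube arguments, compare [12, 14].

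**Lemma 9.** *Let $b_1,\dots,b_m$ be disjointly supported translates of a function $b\ge0$ with $\int b=\beta$. Suppose $\sum_j\sigma_jb_j\in\mathcal H_+(B)$ for all $\sigma\in[0,1]^m$. Then $\mathcal R(n,\infty)\ge m\min(\beta,1/n)/(4e)$. If $m\ge64M$, then also $\mathcal R(n,M)\ge m\beta/32$.*

*Proof.* By (2) it suffices to treat $h^2$. Draw $\sigma$ uniformly from $\{0,1\}^m$.

For the first claim, scale $b$ down if necessary so that $\beta\le1/n$. Under either value of $\sigma_j$, the support of $b_j$ contains no event with probability at least $1/e$, and the remaining data do not depend on $\sigma_j$. Since $g+(\sqrt{b_j}-\sqrt g)^2\ge b_j/2$, the expected loss on that support is at least $\beta/(4e)$.

For the second claim, fix $x$ with $b(x)>0$, and let $x_j$ be its translates. By Sauer's lemma, the outputs $g$ produce at most $(em/M)^M$ patterns $(\mathbf 1\{g(x_j)>b(x)/4\})_j$. By Hoeffding's inequality, $\sigma$ lies within Hamming distance $m/4$ of one of them with probability at most $(em/M)^Me^{-m/8}\le1/2$. Its expected distance from the set of patterns is thus at least $m/8$. Each mismatch contributes at least $b(x)/4$ to the integrand of $h^2$. Integrate over $x$. ∎

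**(a)** Here $\lambda_m\asymp m^{-2s/d}$. The upper bound follows from (9) with about $\min(M/C,n^{d/(s+d)})$ features.

For the lower bound, split the cube into $m=l^d$ equal cells. Place in each a rescaled copy of a fixed smooth bump, of height $cl^{-s}$. All combinations with coefficients in $[0,1]$ then have Sobolev norm at most $B$, and $m\beta\asymp m^{-s/d}$. Apply Lemma 9 with $m\asymp n^{d/(s+d)}$, and again with $64M\le m\le CM$.

**(b)** Let $\kappa(x,y)=e^{-|x-y|^2/2w}$ and $\gamma(x)=e^{-|x|^2/2w}$. The functions $x^\alpha\gamma(x)/\sqrt{w^{|\alpha|}\alpha!}$ form an orthonormal basis of $\mathcal H$ [23]. Let $V_l$ be the span of those with $|\alpha|\le l$, so that $\dim V_l\asymp l^d$.

By Cauchy–Schwarz, truncating $f\in\mathcal H_+(B)$ to $V_l$ gives

$$\varepsilon^2\le B^2\sum_{j>l}\frac{(d/w)^j}{j!}.$$

Thus $\varepsilon\le1/n$ for $l=\lceil C\log n/\log\log n\rceil$, and (8) with $\delta=0$ gives the upper bound.

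For the lower bound, take $f_0=B\gamma/2$ and an orthonormal basis $\psi_j$ of $V_l$ in $L^2(\mu/f_0)$. By expansion in Legendre polynomials, a polynomial of degree at most $l$ and unit $L^2$ norm has coefficients of total size at most $e^{Cl}$. Hence

$$\|\psi_j\|_{\mathcal H}+\sup|\psi_j/f_0|\le e^{Cl\log l}.$$

Lemma 7 therefore applies inside $\mathcal H_+(B)$ with $\eta=1/2$ and $\rho=e^{-C'l\log l}$. For $l=\lfloor c\log n/\log\log n\rfloor$ we have $\rho^{-2}\le n$, so the risk is at least a constant times $l^d/n$.

**(c)** Take $\kappa(x,y)=\sum_j\lambda_j\varphi_j(x)\varphi_j(y)$, where $\varphi_j$ is the Haar basis in its usual order. This kernel is bounded because $\sum_l2^l\lambda_{2^l}<\infty$.

If $m$ is a power of two, the first $m$ Haar functions span the step functions on $m$ equal cells. Lemma 9 then applies to cell indicators of height $B\sqrt{\lambda_m}$, with $m\beta=B\sqrt{\lambda_m}$. Choosing $m\in[64M,128M)$ gives the second term of the bound.

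For the first term, let $m_*$ be the largest integer with $m_*/n\le B\sqrt{\lambda_{m_*}}$. Choosing a power of two $m\in(m_*/2,m_*]$ gives risk at least $m_*/(8en)$. Maximality of $m_*$ gives $m_*/n+B\sqrt{\lambda_{m_*+1}}\le3m_*/n$. ∎

### D. Proof of Proposition 5

Let $m=4(M+1)$, $\tau=1/(64m)$, and $t_j=j/m$ for $0\le j<m$. For a small constant $a>0$, the functions $f_j(x)=a(x_1-t_j)^2\gamma(x)$ lie in $\mathcal H_+(B)$. Suppose that for every $j$ some $z_j\in W$ has $h^2(f_j,e^{z_j})\le c_0\tau^3$. Put $r_j=z_j-\log f_j$.

Draw $u\in[\tau,2\tau]$ and $y\in[0,1]^{d-1}$ uniformly, and consider the $2m$ points $(t_i+u,y)$ and $(t_i+2u,y)$. Their densities sum to at most $1/\tau$. At each of them,

$$(\sqrt{f_j}-e^{z_j/2})^2=f_j(1-e^{r_j/2})^2\ge c\tau^2\min(1,r_j^2).$$

So the sum of $\min(1,r_j^2)$ over these points has expectation at most $c_0/c$. If $c_0$ is small, there is a pair $(u,y)$ for which at least $m/2$ indices $j$ satisfy $\sum r_j^2\le1/100$. Fix this pair.

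Define the linear map $D$ into $\mathbb R^m$ by $(Dz)_i=z(t_i+2u,y)-z(t_i+u,y)$. The vectors

$$D(z_j-\log\gamma)=Dr_j+D\big(2\log|x_1-t_j|\big)$$

lie in a subspace $L$ of dimension at most $M+1$. For the selected $j$, we have $|Dr_j|\le1/4$. The second summand has $j$th entry $\log4$. Its other entries are at most $1/(8|i-j|)$ in absolute value, so together they have Euclidean norm at most $1/4$.

Hence at least $m/2$ coordinate vectors lie within distance $1/2$ of $L$. The trace of the orthogonal projection onto $L$ is then at least $\frac34\cdot\frac m2>M+1$, a contradiction. Some $f_j$ therefore has approximation error at least $c_0\tau^3\ge cM^{-3}$. ∎
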